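\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{Information Leakage in State Estimation with Crowd Sensors: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

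\maketitle

\begin{abstract}
A linear Gaussian system is tracked by a Luenberger-like observer that draws one sensor independently at each step and injects Gaussian noise to hide its choice. Farokhi bounded the rate at which the estimates reveal the sensor identities by a difference of log-determinants, assuming that the error covariance converges. This bound is proved here at full strength by one application of $\ln a\leq a-1$. The corollary drawn from it in the same work, that a suitable noise attains every privacy level, is shown to be false: a stable scalar system leaks more than $0.043$ nats per step at every noise variance. Two correct statements replace it. First, if the mean error matrix is stable and the process and privacy noises together have full rank, every level is attainable exactly when the error matrices of the sensors have a common block triangular form with identical diagonal blocks. Second, if the error covariance converges, every level is attainable by adding the noise outside the observer loop.
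\end{abstract}

\section{Introduction}
In crowd sensing, an operator estimates a quantity such as traffic density from measurements taken by personal devices~\cite{ganti}. The devices differ in what they measure and in how accurate they are. The published estimates can therefore show who contributed, and when.

Noise injection is the usual defense. It has been analyzed for filters under differential privacy~\cite{leny} and under pointwise maximal leakage~\cite{liu}, and information-theoretic limits of obfuscation are known for linear Gaussian systems~\cite{fang}. Hiding the active mode of a deterministic switched system is studied in~\cite{murguia}. The closest work is that of Farokhi~\cite{farokhi}, whose model we adopt. There, the secret is the sequence of sensors, the adversary sees both the estimates and the true states, and the noise is injected inside the observer. The main result~\cite[Proposition~2]{farokhi} bounds the leakage rate. Its proof, the only one we know of, expands the mutual information over time and reduces two conditional entropies to one-step form. It then computes the conditional moments of a Gaussian mixture, applies the maximum-entropy theorem, and uses Jensen's inequality for the log-determinant.

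We replace these steps with one comparison. The true density of the estimates is compared with the density that they would have if the crowd were a single average sensor and the residuals were Gaussian. Both densities are explicit products, and their expected log-ratio is exactly the claimed bound. Bounding mutual information through an auxiliary output law is a classical device~\cite{topsoe,lapidoth,arnold}, and we include its one-line proof. Centering at the average sensor already appears in~\cite{farokhi}.

It is further asserted in~\cite[Corollary~1]{farokhi} that the leakage can be made arbitrarily small. We do not prove this assertion, because it is false. The argument for it holds the error covariance fixed while the noise grows, although the noise drives the error. We give a counterexample. For a stable mean error matrix and full-rank total noise, we then determine exactly when the assertion is true. We also show that it is true for any observer with convergent error covariance if the noise is moved to the output. The proof of the bound, in Appendix~\ref{proof:bound}, needs none of this additional material.

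Section~\ref{sec:problem} sets up the model and Section~\ref{sec:result} states the results. Section~\ref{sec:numerical} evaluates them on examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\subsection{Notation}
We abbreviate $(x[i],\dots,x[j])$ to $x[i:j]$. The symbols $\succ$ and $\succeq$ refer to the order on symmetric matrices, and a matrix is Schur if its spectral radius is below one. Information is measured in nats, and $\sgn 0=0$. For $\Sigma\succ0$, the centered Gaussian density on $\mathbb{R}^n$ is
\begin{align*}
\phi_\Sigma(z)=\det(2\pi\Sigma)^{-1/2}\exp(-z^\top\Sigma^{-1}z/2).
\end{align*}

\section{Problem Formulation}\label{sec:problem}
At time $k\geq0$, the sensor $\bs[k]$ from a finite pool $\S$ reports. The state $\bx[k]\in\mathbb{R}^n$, the measurement, and the estimate obey
\begin{align}
\bx[k+1]&=A\bx[k]+\mathbf{w}[k],\nonumber\\
\mathbf{y}[k]&=C_{\bs[k]}\bx[k]+\mathbf{v}_{\bs[k]}[k],\nonumber\\
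\hx[k+1]&=A\hx[k]+L(\mathbf{y}[k]-C_{\bs[k]}\hx[k])+\boldsymbol{\xi}[k],
\label{eqn:estimator}
\end{align}
where $\boldsymbol{\xi}[k]$ is the privacy noise. The following assumptions hold throughout. They are those of~\cite{farokhi}, with the independence and moment conditions used there made explicit.

\begin{assumption}
The noises $\mathbf{w}[k]$, $\mathbf{v}_s[k]$, and $\boldsymbol{\xi}[k]$ are centered Gaussian with covariances $W,V_s,\Xi\succeq0$, respectively. The pair $(\bx[0],\hx[0])$ has finite second moments.
\end{assumption}

\begin{assumption}
The pair $(\bx[0],\hx[0])$ and all the variables $\bs[k]$, $\mathbf{w}[k]$, $\mathbf{v}_s[k]$, $\boldsymbol{\xi}[k]$ are mutually independent, and $\Prob\{\bs[k]=s\}=p(s)$. Sensors with $p(s)=0$ are discarded.
\end{assumption}

Let $\overline{C}=\sum_s p(s)C_s$ and $\overline{V}=\sum_s p(s)V_s$, and put
\begin{align*}
F_s&=A-LC_s, & \overline{F}&=A-L\overline{C},\\
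D_s&=L(\overline{C}-C_s), & N_s&=LV_sL^\top+\Xi.
\end{align*}
The noise entering the observer is $\bnu[k]=L\mathbf{v}_{\bs[k]}[k]+\boldsymbol{\xi}[k]$. Given the sensors, the states, and $\hx[0]$, these vectors are independent centered Gaussians with covariances $N_{\bs[k]}$. The error $\be[k]=\hx[k]-\bx[k]$ satisfies
\begin{align}\label{eqn:error}
\be[k+1]=F_{\bs[k]}\be[k]+\bnu[k]-\mathbf{w}[k],
\end{align}
so $E[k]=\E\{\be[k]\be[k]^\top\}$ satisfies
\begin{align}\label{eqn:cov}
E[k+1]=\sum_{s}p(s)\big(F_sE[k]F_s^\top+N_s\big)+W.
\end{align}
The leakage up to time $k$ and the leakage rate are
\begin{align*}
J_k&=I(\bs[0:k];\hx[0:k]\,|\,\bx[0:k]),\\
\mathfrak{I}(\Xi)&=\limsup_{k\to\infty}J_k/(k+1).
\end{align*}
This agrees with the limit used in~\cite{farokhi} whenever that limit exists. Our lower bounds also hold for the lower limit.

\begin{definition}[$\epsilon$-Privacy~\cite{farokhi}]
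We call~\eqref{eqn:estimator} $\epsilon$-private when $\mathfrak{I}(\Xi)\leq\epsilon$.
\end{definition}

\section{Results}\label{sec:result}
We begin with the leakage bound.

\begin{proposition}\label{prop:bound}
Let $N_s\succ0$ for all $s\in\S$, and define $R[t]=\sum_s p(s)(N_s+D_sE[t]D_s^\top)$. For every $k\geq1$,
\begin{align}\label{eqn:finite}
J_k\leq\frac12\sum_{t=0}^{k-1}\Big(\ln\det R[t]-\sum_s p(s)\ln\det N_s\Big).
\end{align}
If $E[k]\to E^*$, then, with $\Delta C=\overline{C}-C_{\bs[0]}$,
\begin{align}
\mathfrak{I}(\Xi)\leq{}&\frac12\ln\det\big(L\overline{V}L^\top\!+\Xi+L\E\{\Delta CE^*\Delta C^\top\}L^\top\big)\nonumber\\
&-\frac12\sum_s p(s)\ln\det(LV_sL^\top+\Xi).\label{eqn:bound}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:bound}.
\end{proof}

Inequality~\eqref{eqn:bound} is~\cite[Proposition~2]{farokhi}, with a missing transpose restored. Requiring $N_s\succ0$ loses nothing, since otherwise the right-hand side is $+\infty$ or undefined.

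In~\cite[Appendix~C]{farokhi}, the right-hand side of~\eqref{eqn:bound} at $\Xi=\lambda I$ is bounded by
\begin{align*}
\frac{1}{2\lambda}\trace\Big(L\overline{V}L^\top+\sum_s p(s)D_sE^*D_s^\top\Big),
\end{align*}
which is then taken to vanish as $\lambda\to\infty$. However, \eqref{eqn:cov} gives $E^*\succeq\lambda I$, so this quantity vanishes only if every $D_s$ is zero. The next result shows that the conclusion itself fails, even if $\Xi$ is allowed to depend on $\epsilon$.

\begin{proposition}\label{prop:counter}
Take $n=1$, two equally likely sensors, and
\begin{align*}
A=\tfrac34,\quad L=\tfrac14,\quad C_1=1,\quad C_2=5.
\end{align*}
Let $V_1=V_2=W=1$, let $\bx[0]$ be standard Gaussian, and let $\hx[0]=0$. For every $\Xi\geq0$, the sequence $E[k]$ converges and
\begin{align*}
\mathfrak{I}(\Xi)\geq\frac{2}{\pi^2}\Big(\arctan\frac12\Big)^2>0.043.
\end{align*}
\end{proposition}

\begin{proof}
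See Appendix~\ref{proof:counter}.
\end{proof}

The noise that masks the current sensor enlarges the error, and the larger error exposes the next sensor. The following condition describes when this feedback can be avoided.

\begin{proposition}\label{prop:iff}
Let $\overline{F}$ be Schur. The following are equivalent.
\begin{itemize}
\item[(i)] For each $\epsilon>0$, some $\Xi\succeq0$ with $\Xi+W\succ0$ makes~\eqref{eqn:estimator} $\epsilon$-private.
\item[(ii)] In some basis of $\mathbb{R}^n$, all $F_s$ are block upper triangular, with diagonal blocks that do not depend on $s$.
\end{itemize}
If (ii) holds with $q$ blocks, one can take $\Xi=\diag(\lambda^{2q}I,\dots,\lambda^{4}I,\lambda^2I)$ in that basis, with $\lambda$ large.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:iff}.
\end{proof}

When $W\succ0$, statement (i) ranges over all $\Xi\succeq0$. The hypothesis on $\overline{F}$ holds as soon as $E[k]$ converges for one $\Xi$ with $\Xi+W\succ0$. Indeed, \eqref{eqn:cov} gives $E[k+1]\succeq\overline{F}E[k]\overline{F}^\top+\Xi+W$, so $\sum_j\overline{F}^j(\Xi+W)(\overline{F}^j)^\top$ is finite and $\overline{F}^j\to0$.

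No condition like (ii) is needed if the noise is kept out of the loop. This is the standard output perturbation architecture~\cite{leny,liu}, and the usual Gaussian channel bound applies to it.

\begin{proposition}\label{prop:output}
Run~\eqref{eqn:estimator} with $\Xi=0$ and suppose that $E[k]\to E^*$. Release only $\bz[k]=\hx[k]+\boldsymbol{\zeta}[k]$, where the $\boldsymbol{\zeta}[k]$ are centered Gaussians with covariance $\lambda I\succ0$, independent of each other and of all other variables. Then
\begin{align*}
\limsup_{k\to\infty}\frac{I(\bs[0:k];\bz[0:k]\,|\,\bx[0:k])}{k+1}\leq\frac{\trace E^*}{2\lambda},
\end{align*}
where $E^*$ does not depend on $\lambda$.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:output}.
\end{proof}

\section{Numerical Illustration}\label{sec:numerical}
In the system of Proposition~\ref{prop:counter}, both sensors have $N_s=N:=\Xi+1/16$, and $E^*=4(N+1)/3$. Propositions~\ref{prop:bound} and~\ref{prop:counter} give
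\begin{align*}
0.043<\mathfrak{I}(\Xi)\leq\frac12\ln\Big(1+\frac{N+1}{3N}\Big).
\end{align*}
As $\Xi$ grows, the error diverges while the upper bound decreases only to $\frac12\ln\frac43\approx0.144$. With output noise, the leakage rate is at most $17/(24\lambda)$. The choice $\lambda=17$ thus already leaks less than any noise inside the loop.

Next, let $n=2$ and $A=L=W=V_1=V_2=I$, with two equally likely sensors and
\begin{align*}
C_{1,2}=\begin{bmatrix}1&\mp1\\0&1\end{bmatrix},\qquad
F_{1,2}=\begin{bmatrix}0&\pm1\\0&0\end{bmatrix}.
\end{align*}
Condition (ii) holds with $q=2$. For $\Xi=\diag(a,b)$, the bound~\eqref{eqn:bound} equals $\frac12\ln(1+(b+2)/(a+1))$. It tends to $\frac12\ln2$ along $a=b\to\infty$, but to zero along $(a,b)=(\lambda^4,\lambda^2)$.

Finally, the two-room example of~\cite{farokhi} has $C_1=C_2$ and a Schur error matrix. It satisfies (ii) with $q=1$, so every privacy level is attainable there and the difficulty does not appear.

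\section{Conclusions and Future Work}\label{sec:conc}
The leakage bound of~\cite{farokhi} follows from one likelihood ratio. It does not imply that every privacy level is attainable. For a stable mean error matrix and $\Xi+W\succ0$, attainability is equivalent to a triangularity condition on the sensors. We have not classified the case of singular $\Xi+W$, nor computed the least leakage when the condition fails.

\appendices

\section{Proof of Proposition~\ref{prop:bound}}\label{proof:bound}
The sensors are independent of $\bu=(\hx[0],\bx[0:k])$, so $J_k=I(\bs[0:k];\hx[1:k]\,|\,\bu)$. Write~\eqref{eqn:estimator} in two ways:
\begin{align*}
\hx[t+1]&=A\hx[t]-LC_{\bs[t]}\be[t]+\bnu[t]\\
&=A\hx[t]-L\overline{C}\be[t]+\br[t].
\end{align*}
Here $\br[t]=\bnu[t]+D_{\bs[t]}\be[t]$. Since $\bs[t]$ and $\be[t]$ are independent and $\bnu[t]$ is centered given both, $\E\{\br[t]\br[t]^\top\}=R[t]$. Use the two lines to regard $\bnu[t]$ and $\br[t]$ as functions of the trajectory, and set
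\begin{align*}
f=\prod_{t=0}^{k-1}\phi_{N_{\bs[t]}}(\bnu[t]),\qquad
g=\prod_{t=0}^{k-1}\phi_{R[t]}(\br[t]).
\end{align*}
Then $f$ is the density of $\hx[1:k]$ given $\bu$ and the sensors. The function $g$ does not involve the sensors, and it is a probability density in $\hx[1:k]$ for each $\bu$ (integrate out $\hx[k]$, then $\hx[k-1]$, and so on). If $f_0$ is the density of $\hx[1:k]$ given $\bu$ alone, we therefore have $\E\{g/f_0\}=1$. By $\ln a\leq a-1$,
\begin{align}\label{eqn:gibbs}
J_k=\E\ln\frac{f}{f_0}\leq\E\Big\{\ln\frac{f}{g}+\frac{g}{f_0}-1\Big\}=\E\ln\frac{f}{g}.
\end{align}
The quadratic forms $\bnu[t]^\top N_{\bs[t]}^{-1}\bnu[t]$ and $\br[t]^\top R[t]^{-1}\br[t]$ both have mean $n$, so they cancel in $\E\ln(f/g)$. The determinants that remain give~\eqref{eqn:finite}. If $E[t]\to E^*$, the summands in~\eqref{eqn:finite} converge, and dividing by $k+1$ yields~\eqref{eqn:bound}.\hfill$\square$

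\section{Proof of Proposition~\ref{prop:counter}}\label{proof:counter}
We first record a lower bound that holds for any system. Let $\sigma_1,\sigma_2,\dots$ be disjoint blocks of $\bs[0:k]$, and let $Z_j\in\{-1,0,1\}$ be functions of $(\hx[0:k],\bx[0:k])$. Then
\begin{align}\label{eqn:lower}
J_k\geq\sum_j I(\sigma_j;Z_j)\geq\frac12\sum_j\var(\E\{Z_j|\sigma_j\}).
\end{align}
Indeed, the blocks are independent of each other and of the states, so
\begin{align*}
J_k\geq\sum_jH(\sigma_j)-H(\sigma_1,\sigma_2,\dots|\,\hx[0:k],\bx[0:k]),
\end{align*}
and the last entropy is at most $\sum_jH(\sigma_j|Z_j)$. The second step in~\eqref{eqn:lower} is Pinsker's inequality $D(P\|Q)\geq\frac12\|P-Q\|_1^2$~\cite[Lemma~11.6.1]{cover}, applied to the conditional and unconditional laws of $Z_j$. Their means differ by at most $\|P-Q\|_1$.

In the example, $F_1=D_1=1/2$, $F_2=D_2=-1/2$, and $N_1=N_2=N=\Xi+1/16$. Given any sensor sequence, $\be[t]$ is centered Gaussian with the same variance $E[t]$, where $E[t+1]=E[t]/4+N+1$. Hence $E[t]$ converges, and $E[t]\geq N$ for $t\geq1$.

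The adversary can compute $\br[t]=\hx[t+1]-A\hx[t]+L\overline{C}\be[t]$, and thus also
\begin{align*}
Z_t=\sgn(\be[t]\br[t])=\sgn\big(\pm\tfrac12\be[t]^2+\be[t]\bnu[t]\big),
\end{align*}
where the sign is $+$ for $\bs[t]=1$ and $-$ for $\bs[t]=2$. The noise $\bnu[t]$ is symmetric and independent of $(\be[t],\bs[t])$. Hence $\E\{Z_t|\bs[t]\}=\pm\delta_t$, where, for $t\geq1$,
\begin{align*}
\delta_t&=\Prob\{|\bnu[t]|<\tfrac12|\be[t]|\}\\
&=\frac2\pi\arctan\Big(\frac12\sqrt{E[t]/N}\Big)\geq\frac2\pi\arctan\frac12.
\end{align*}
Apply~\eqref{eqn:lower} with $\sigma_t=\bs[t]$ for $1\leq t<k$, divide by $k+1$, and let $k\to\infty$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:iff}}\label{proof:iff}
\emph{(ii) implies (i).} We use the familiar diagonal scaling of triangular matrices; cf.~\cite[Lemma~5.6.10]{horn}. A change of state coordinates does not alter $J_k$. Start from the basis in (ii), let $T=\diag(\lambda^qI,\dots,\lambda I)$ and $\Xi=T^2$, and pass to the coordinates $T^{-1}\bx$. This multiplies block $(i,j)$ of $F_s$ by $\lambda^{i-j}$. In the new coordinates, as $\lambda\to\infty$,
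\begin{align*}
F_s\to\Lambda,\quad D_s\to0,\quad N_s\to I,\quad W\to0,
\end{align*}
where $\Lambda$ is the common block diagonal part. It has the eigenvalues of $\overline{F}$, so it is Schur. The linear part of~\eqref{eqn:cov} tends to the map $E\mapsto\Lambda E\Lambda^\top$, whose spectral radius is below one. For large $\lambda$, therefore, $E[k]$ converges, and its limit stays bounded as $\lambda\to\infty$. Every matrix under a determinant in~\eqref{eqn:bound} then tends to $I$, so $\mathfrak{I}(\Xi)\to0$.

\emph{(i) implies (ii).} For a word $\alpha\in\S^\ell$ with $\ell\geq1$, write $F_\alpha=F_{\alpha_\ell}\cdots F_{\alpha_1}$. We first show that $F_\alpha-F_\beta$ is nilpotent for all $\alpha,\beta\in\S^\ell$. Suppose instead that $c^\top(F_\alpha-F_\beta)=\mu c^\top$ for nonzero $c\in\mathbb{C}^n$ and $\mu\in\mathbb{C}$. Fix any $\Xi$ with $\Xi+W\succ0$.

By~\eqref{eqn:error}, given $\bs[t:t+\ell-1]=\alpha$, the vector $\be[t+\ell]-F_\alpha\be[t]$ is centered Gaussian and independent of the past. Its covariance does not depend on $t$ and is at least $\Xi+W$. The same holds for $\beta$. For $t\geq\ell$, put $\sigma=\bs[t-\ell:t+\ell-1]$ and
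\begin{gather*}
a=\mu c^\top\be[t],\qquad b=c^\top(\be[t+\ell]-F_\beta\be[t]),\\
Z=\sgn\re(\bar ab).
\end{gather*}
Given $\sigma=(\alpha,\beta)$, the variable $b$ is symmetric and independent of $a$, so $Z$ has mean zero.

Now condition on $\sigma=(\alpha,\alpha)$. Then $b=a+\eta$ and $a=\mu(a_0+\eta')$, where $a_0=c^\top F_\alpha\be[t-\ell]$, $\eta$, and $\eta'$ are independent. The last two have the same nonzero centered Gaussian law on $\mathbb{C}=\mathbb{R}^2$. The average of $Z=\sgn(|a|^2+\re(\bar a\eta))$ over $\pm\eta$ is nonnegative, and it equals one when $|\eta|<|a|$. Also, $\eta'$ is symmetric, and at least one of $|a_0\pm\eta'|$ is no smaller than $|\eta'|$. The mean of $Z$ is thus at least
\begin{align*}
\Prob\{|\eta|<|a|\}&\geq\tfrac12\Prob\{|\eta|<|\mu\eta'|\}\\
&\geq\tfrac12\Prob\{\gamma_1^2+\gamma_2^2<|\mu|^2\gamma_3^2\}=:\delta>0,
\end{align*}
where the $\gamma_i$ are independent standard Gaussians. The last step uses principal axes: if $\tau^2>0$ is the larger principal variance, then $|\eta|^2\leq\tau^2(\gamma_1^2+\gamma_2^2)$ and $|\eta'|^2\geq\tau^2\gamma_3^2$.

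Both values of $\sigma$ have probability at least $p_0^{2\ell}$, where $p_0=\min_sp(s)$. Hence $\var(\E\{Z|\sigma\})\geq p_0^{2\ell}\delta^2/2$. Using~\eqref{eqn:lower} on the $\lfloor k/(2\ell)\rfloor$ blocks with $t=\ell,3\ell,\dots$ and $t+\ell\leq k$ gives
\begin{align*}
\mathfrak{I}(\Xi)\geq p_0^{2\ell}\delta^2/(8\ell).
\end{align*}
This constant does not depend on $\Xi$, which contradicts (i).

Let $\mathcal{M}$ be the real span of all differences $F_\alpha-F_\beta$ of words of equal length. Every member of $\mathcal{M}$ has trace zero, by the nilpotency just proved. Moreover, $F_s\mathcal{M}\subseteq\mathcal{M}$ for all $s$, so $\mathcal{M}$ is closed under products. All positive powers of a member thus have trace zero, and so every member is nilpotent. Levitzki's theorem~\cite[Ch.~2]{radjavi} states that a multiplicative semigroup of nilpotent complex $n\times n$ matrices is strictly upper triangular in some basis. Hence any product of $n$ members of $\mathcal{M}$ vanishes.

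Put $U_0=\mathbb{R}^n$ and $U_{j+1}=\operatorname{span}(\mathcal{M}U_j)$. These subspaces decrease to $U_n=\{0\}$, and they satisfy $F_sU_j\subseteq U_j$ and $(F_s-F_{s'})U_j\subseteq U_{j+1}$. A basis adapted to this chain, starting from its smallest nonzero member, gives (ii).\hfill$\square$

\section{Proof of Proposition~\ref{prop:output}}\label{proof:output}
Given the estimates and the states, the released values are independent of the sensors. The leakage up to time $k$ is therefore at most $I(\hx[0:k];\bz[0:k]\,|\,\bx[0:k])$. Repeat~\eqref{eqn:gibbs} for this quantity, with $f=\prod_{t=0}^k\phi_{\lambda I}(\bz[t]-\hx[t])$ and $g=\prod_{t=0}^k\phi_{\lambda I}(\bz[t]-\bx[t])$. The resulting bound is
\begin{align*}
\sum_{t=0}^k\frac{\E\{\|\be[t]+\boldsymbol{\zeta}[t]\|^2-\|\boldsymbol{\zeta}[t]\|^2\}}{2\lambda}
=\sum_{t=0}^k\frac{\trace E[t]}{2\lambda}.
\end{align*}
Divide by $k+1$ and let $k\to\infty$.\hfill$\square$

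\end{document}
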